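# A Short Proof of Near-Optimality for One-Step Learning MPC with an Interior Limiting Closed Loop

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of the near-optimality theorem of Joa and Borrelli for one-step learning Model Predictive Control (MPC). The system is linear and constrained, the stage cost is convex, and the disturbances are i.i.d. with a density on a polytope. The hypotheses are theirs: the limit of the learned value functions is $L^\infty$-Lipschitz, the limiting closed loop stays in the interior of the learned safe set for all disturbances, and both this loop and an optimal one settle in the target set in bounded time. Almost surely, the learned value at the initial state then exceeds the optimal value by at most $T^\star L^\infty\delta$, where $T^\star$ is the optimal loop's settling time and $\delta$ is the mesh of the disturbance discretization. This removes a factor $c>1$ from the original bound. The proof replaces the learned function by the upper envelope of its tangents at reachable states. This envelope satisfies a Bellman inequality on the whole state space, which we sum along an optimal trajectory.

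**Index Terms**—Bellman inequality, Convex analysis, Learning, Predictive control.

## I. Introduction

This paper studies how closely a learned value function approximates the optimal cost

$$
\begin{aligned}
Q^\star(x_S)=\min_{\pi(\cdot)}\ &\mathbb E\Big[\sum_{k=0}^\infty \ell(x_k,\pi(x_k))\Big]\\
\text{s.t. }\ &x_{k+1}=Ax_k+B\pi(x_k)+w_k,\quad x_0=x_S,\\
&x_k\in\mathcal X,\quad \pi(x_k)\in\mathcal U\quad\text{for all disturbances in }\mathcal W.
\end{aligned}\tag{1}
$$

Learning MPC [2] builds a terminal set and a terminal cost from repeated executions of a task. For deterministic systems, optimality at convergence is proved in [2] under an interiority condition. It is proved in [3] under a constraint qualification, by joining the multipliers of overlapping horizons.

Joa and Borrelli [1] treat the stochastic problem (1) with a one-step MPC and a discretized disturbance. Their main result [1, Thm. 3] concerns the limit $Q^\infty$ of the learned costs. Under the hypotheses recalled in Sec. V-C, it states that

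$$
Q^\infty(x_S)\ \ge\ Q^\star(x_S)\ \ge\ Q^\infty(x_S)-c\,\max(T^\star,T^\infty)\,L^\infty\delta, \tag{2}
$$

where $T^\infty$ is the settling time of the limiting loop and $c>1$.

The difficulty is that $Q^\infty$ is finite only on the learned safe set, which an optimal trajectory may leave. The proof in [1] mixes the limiting and optimal trajectories with weights $\lambda$ and $1-\lambda$. It needs one $\lambda$ that keeps the mixture in the safe set at all times and for all disturbances, and it yields $c=1/(1-\lambda)$. It rests on Propositions 1 and 3–10 of that paper. We know of no other proof.

We change the function instead of the trajectory. Under the hypotheses of [1], our contributions are as follows:

- We show that the envelope of the tangents of $Q^\infty$ at reachable states satisfies the discretized Bellman inequality everywhere. A telescoping sum then gives (2) almost surely, with $c=1$ and with $T^\star$ in place of the maximum. No auxiliary trajectory, policy or uniform margin is needed.
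- We replace the inductions on data matrices in [1, Props. 3–6] by one observation: the learned cost is the greatest convex function below the data.
- We prove that the random samples are almost surely dense. The argument in [1, Prop. 9] treats every point of the limiting safe set as a stored point, although only countably many are stored.

The ingredients have earlier sources. Certifying optimality by supports to a value function goes back at least to Weitzman [4]. Envelopes of cuts are the basis of stochastic dual dynamic programming [5]. Summing a Bellman inequality to obtain a lower bound is standard; see [6]. Our tangent computation is an infinitesimal, one-step form of the mixing in [1], and the left inequality in (2) is proved essentially as it is there. No result of [1] is used without proof.

*Notation:* The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and the Pontryagin difference. Functions equal $+\infty$ outside their domains, and $0\cdot\infty=\infty$. Policies are Borel measurable. We use that a convex function that is finite on an open set is continuous there and has finite one-sided directional derivatives there [8, Thms. 10.1, 23.1, 23.4].

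## II. Problem Setup

### A. System Dynamics and Constraints

Each episode runs the system

$$
x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_0=x_S, \tag{3}
$$

with $x_k$ in a polyhedron $\mathcal X\subset\mathbb R^n$ and $u_k$ in a polytope $\mathcal U=\{u\mid H_uu\le h_u\}$.

**Assumption 1** (Disturbance). The disturbances are i.i.d. with a density $p(w)$ supported on a polytope $\mathcal W$, and $0\in\operatorname{int}\mathcal W$.

### B. Optimal Control Problem

**Assumption 2** (Target and Stage Cost). There are a polytope $\mathcal O\subset\mathcal X$ and a gain $K$ with $K\mathcal O\subset\mathcal U$ and $(A+BK)\mathcal O\oplus\mathcal W\subset\mathcal O$. The cost $\ell:\mathcal X\times\mathcal U\to[0,\infty)$ is continuous and convex, and it vanishes on $\mathcal O\times K\mathcal O$.

An episode ends when the state enters $\mathcal O$. We take $x_S\notin\mathcal O$, since otherwise the optimal and learned values at $x_S$ are all zero.

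## III. Approach

### A. Discretizing the Disturbance

**Assumption 3** (Discretization). The points $\tilde w_1,\dots,\tilde w_M\in\mathcal W$ include the vertices of $\mathcal W$. Each $w\in\mathcal W$ is written as $w=\sum_m\mu_m(w)\tilde w_m$ with measurable convex weights, and $\|w-\tilde w_m\|\le\delta$ whenever $\mu_m(w)>0$.

Put $p_m=\mathbb E[\mu_m(w)]$. For convex $Q\ge0$ and $L$-Lipschitz $\Phi:\mathbb R^n\to\mathbb R$,

$$
\mathbb E\,Q(z+w)\le\sum_m p_mQ(z+\tilde w_m), \tag{4a}
$$

$$
\sum_m p_m\Phi(z+\tilde w_m)\le\mathbb E\,\Phi(z+w)+L\delta. \tag{4b}
$$

Indeed, both inequalities hold for each fixed $w$ with $\mu_m(w)$ in place of $p_m$, and we take expectations. These are the estimates of [1, Props. 1 and 8]; the first is of Edmundson–Madansky type [7].

### B. The One-Step MPC

Define

$$
F_Q(x,u)=\ell(x,u)+\sum_m p_mQ(Ax+Bu+\tilde w_m),\qquad
\hat{\mathcal T}Q(x)=\inf_uF_Q(x,u). \tag{5}
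$$

The operator $\hat{\mathcal T}$ is monotone. It maps nonnegative convex functions to nonnegative convex functions, because partial minimization preserves convexity.

Let $Q\ge0$ be convex with domain $\mathcal S$. Since the $\tilde w_m$ include the vertices of $\mathcal W$, the value $F_Q(x,u)$ is finite exactly when

$$
x\in\mathcal X,\qquad u\in\mathcal U,\qquad Ax+Bu\in\mathcal S\ominus\mathcal W. \tag{6}
$$

In episode $j\ge1$, the MPC policy $\pi^j(x)$ minimizes $F_{Q^{j-1}}(x,\cdot)$, with $Q^{j-1}$ defined next. By (6), this is the controller of [1].

## IV. Learning the Safe Set and the Value Function

After episode $j$ the algorithm holds finitely many pairs $(s_r,J_r)$ of a state and a cost. It sets

$$
Q^j(x)=\min\Big\{\sum_r\alpha_rJ_r\ \Big|\ \sum_r\alpha_rs_r=x,\ \sum_r\alpha_r=1,\ \alpha\ge0\Big\}. \tag{7}
$$

Thus $Q^j$ is the greatest convex function with $Q^j(s_r)\le J_r$ for all $r$. Its domain is the safe set $\mathcal{SS}^j=\operatorname{conv}\{s_r\}$.

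### A. Initialization

**Assumption 4** (Initial Data). The initial pairs include the vertices of $\mathcal O$ with cost zero, and $x_S\in\mathcal{SS}^0$. Every initial pair satisfies $J_r\ge0$ and $J_r\ge\hat{\mathcal T}Q^0(s_r)$.

*Remark 1:* This is what [1, Sec. IV-A] requires of the initial data, and the tube initialization there supplies it. That initialization steers polytopes $\mathcal E_0\ni x_S,\ \mathcal E_1,\dots,\mathcal E_N\subset\mathcal O$ robustly, each into the next. The vertices of $\mathcal E_k$ receive a cost $C_k$, where $C_N=0$ and $C_k-C_{k+1}$ is the largest stage cost incurred on $\mathcal E_k$. Then $Q^0\le C_{k+1}$ on $\mathcal E_{k+1}$, so $\hat{\mathcal T}Q^0\le C_k$ on $\mathcal E_k$. On $\mathcal O$, the input $Kx$ gives $\hat{\mathcal T}Q^0=0$.

### B. Exploration and Update

Write $\mathcal{SS}^{j-1}\ominus\mathcal W=\{z\mid Hz\le h\}$, with no zero rows in $H$. At each state $x$ of episode $j$, including the last, the MPC solution $u^\star$ comes with multipliers $\nu,\gamma\ge0$. They are supported on the active constraints and satisfy

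$$
-(HB)^\top\nu-H_u^\top\gamma\in\partial_uF_{Q^{j-1}}(x,u^\star). \tag{8}
$$

The algorithm of [1] then explores in one of two ways.

- If $\nu\neq0$, it selects finitely many states at which the MPC is feasible. Their choice does not matter here.
- If $\nu=0$, it draws a fixed positive number of fresh samples from the Gaussian $\mathcal N(x,I)$, truncated to the current safe set $\mathcal{SS}^{j-1}$.

Each visited or explored state $s$ is stored with the cost $\hat{\mathcal T}Q^{j-1}(s)$, and no pair is deleted.

### C. Properties of $\mathcal{SS}^j$ and $Q^j$

The functions $Q^j$ are nonnegative, vanish on $\mathcal O$, and are nonincreasing in $j$. Their limit $Q^\infty$ is convex, with domain $\mathcal{SS}^\infty=\bigcup_j\mathcal{SS}^j$. As in [1], speaking of this limit presupposes that every episode ends. Enclosing an interior point in a small simplex shows that

$$
\operatorname{int}\mathcal{SS}^\infty=\bigcup_j\operatorname{int}\mathcal{SS}^j. \tag{9}
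$$

We write $\pi^\infty$ for a policy that minimizes $F_{Q^\infty}(x,\cdot)$, when one exists.

**Proposition 1.** Under Assumptions 1–4, $\hat{\mathcal T}Q^j\le Q^j$ for $j=0,1,\dots,\infty$.

*Proof:* Let $j$ be finite. Every pair used in $Q^j$ satisfies $J_r\ge\hat{\mathcal T}Q^i(s_r)\ge\hat{\mathcal T}Q^j(s_r)$ for some $i\le j$. So $\hat{\mathcal T}Q^j$ is a convex function below the data, and $Q^j$ is the greatest one. Finally, $\hat{\mathcal T}Q^\infty\le\hat{\mathcal T}Q^j\le Q^j$ for every finite $j$. ∎

## V. Controller Properties

### A. Feasibility

**Theorem 1.** Let Assumptions 1–4 hold. Let $(Q,\pi)$ be $(Q^{j-1},\pi^j)$, or $(Q^\infty,\pi^\infty)$ if that policy exists. Along (3) with $u_k=\pi(x_k)$, the MPC is always feasible, the constraints of (1) hold, and

$$
\mathbb E\Big[\sum_{k=0}^\infty\ell(x_k,u_k)\Big]\le Q(x_S). \tag{10}
$$

*Proof:* If $Q(x)<\infty$, then Proposition 1 and (4a) give

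$$
Q(x)\ge F_Q(x,\pi(x))\ge\ell(x,\pi(x))+\mathbb E\,Q(Ax+B\pi(x)+w).
$$

By (6), the constraints hold at $x$, and $Q$ is finite at every successor. Start at $x_S$, sum over time, and use $Q\ge0$. ∎

### B. Convergence

The next result recovers [1, Thm. 2] for costs that are positive off the target. It is not used in Sec. V-C.

**Corollary 1.** Let Assumptions 1–4 hold, and let $\ell(x,u)>0$ whenever $x\notin\mathcal O$. Then $\mathbb P(x_k\in\mathcal O)\to1$ under $\pi^j$. In particular, every episode ends almost surely.

*Proof:* The bounded sets $N_\varepsilon=\{x\in\mathcal{SS}^{j-1}\setminus\mathcal O\mid\min_u\ell(x,u)\le\varepsilon\}$ shrink to the empty set as $\varepsilon\downarrow0$, so their volumes tend to zero. For $k\ge1$, Markov's inequality gives

$$
\mathbb P(x_k\notin\mathcal O)\le\sup_z\mathbb P(z+w\in N_\varepsilon)+\varepsilon^{-1}\mathbb E\,\ell(x_k,u_k).
$$

The last term vanishes as $k\to\infty$, by (10). The first vanishes as $\varepsilon\downarrow0$, because $w$ has a density. ∎

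### C. Optimality

Let $\mathcal R$ be the set of states that (3) visits under $\pi^\infty$, over all times $k\ge0$ and all disturbance sequences in $\mathcal W$.

**Assumption 5** (Interior Limiting Loop). The policy $\pi^\infty$ exists and $\mathcal R\subset\operatorname{int}\mathcal{SS}^\infty$. All its trajectories lie in $\mathcal O$ from a finite time $T^\infty$ on.

**Assumption 6** (Optimal Loop). Problem (1) has an optimal policy whose trajectories lie in $\mathcal O$ from a finite time $T^\star$ on.

*Remark 2:* These are Assumptions 7 and 8 of [1], stated as they are used there: for every disturbance sequence [1, Prop. 10], and with the loops remaining in $\mathcal O$ after arrival [1, Remark 1]. The relative interior in [1] is the interior, since $\mathcal O$ contains a translate of $\mathcal W$.

A *run* is one realization of all disturbances and samples used in learning. Randomness in the learning enters only through the following statement.

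**Proposition 2** (Dense Sampling). Let Assumptions 1–4 hold. On almost every run satisfying Assumption 5, for every $i$, the states stored after episode $i$ are dense in $\mathcal{SS}^i$.

*Proof:* See the Appendix. ∎

**Proposition 3** (Local Bellman Inequality). On a run as in Proposition 2,

$$
Q^\infty(x)\le F_{Q^\infty}(x,u)\qquad\text{for all }x\in\operatorname{int}\mathcal{SS}^\infty,\ u\in\mathcal U.
$$

*Proof:* Fix $i$. A state $s$ stored in an episode $j>i$ satisfies

$$
Q^\infty(s)\le\hat{\mathcal T}Q^{j-1}(s)\le\hat{\mathcal T}Q^i(s).
$$

Both $Q^\infty$ and $\hat{\mathcal T}Q^i$ are convex and bounded above by $Q^i$, so both are continuous on $\operatorname{int}\mathcal{SS}^i$. By density, $Q^\infty\le\hat{\mathcal T}Q^i\le F_{Q^i}(\cdot,u)$ on that set. Let $i\to\infty$ and use (9). ∎

We now make this inequality global. For $x\in\mathcal R$ and $y\in\mathbb R^n$, define the tangent at $x$ and the envelope of the tangents by

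$$
\tau_x(y)=\lim_{t\downarrow0}\frac{Q^\infty\big((1-t)x+ty\big)-(1-t)Q^\infty(x)}{t},
\qquad
\Phi(y)=\sup_{x\in\mathcal R}\tau_x(y). \tag{11}
$$

The limit is $Q^\infty(x)$ plus the directional derivative at $x$ along $y-x$. It is finite because $x$ is an interior point.

**Proposition 4** (Global Bellman Inequality). On a run as in Proposition 2, let $Q^\infty$ be $L^\infty$-Lipschitz on $\operatorname{int}\mathcal{SS}^\infty$. Then $\Phi$ is $L^\infty$-Lipschitz on $\mathbb R^n$, $\Phi\le Q^\infty$, $\Phi(x_S)=Q^\infty(x_S)$, and

$$
\Phi(y)\le F_\Phi(y,v)\qquad\text{for all }y\in\mathcal X,\ v\in\mathcal U. \tag{12}
$$

*Proof:* Write $Q=Q^\infty$. By (11), each $\tau_x$ is $L^\infty$-Lipschitz and satisfies $\tau_x(x)=Q(x)$. Convexity gives $\tau_x\le Q$. Since $x_S\in\mathcal R$, the first three claims follow.

For (12), fix $x\in\mathcal R$ and put

$$
u=\pi^\infty(x),\qquad x_m=Ax+Bu+\tilde w_m\in\mathcal R,\qquad y_m=Ay+Bv+\tilde w_m.
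$$

Proposition 1 gives

$$
Q(x)\ge\ell(x,u)+\sum_mp_mQ(x_m). \tag{13}
$$

For small $t>0$, the point $(1-t)x+ty$ is interior to $\mathcal{SS}^\infty$. Apply Proposition 3 there with the input $(1-t)u+tv$, and use the convexity of $\ell$:

$$
Q\big((1-t)x+ty\big)\le(1-t)\ell(x,u)+t\,\ell(y,v)+\sum_mp_mQ\big((1-t)x_m+ty_m\big). \tag{14}
$$

Subtract $1-t$ times (13) from (14), divide by $t$, and let $t\downarrow0$. This gives

$$
\tau_x(y)\le\ell(y,v)+\sum_mp_m\tau_{x_m}(y_m)\le F_\Phi(y,v).
$$

Take the supremum over $x\in\mathcal R$. ∎

**Theorem 2.** Let Assumptions 1–4 and 6 hold. On almost every run for which Assumption 5 holds and $Q^\infty$ is $L^\infty$-Lipschitz on $\operatorname{int}\mathcal{SS}^\infty$,

$$
Q^\infty(x_S)\ \ge\ Q^\star(x_S)\ \ge\ Q^\infty(x_S)-T^\star L^\infty\delta. \tag{15}
$$

In particular, (2) holds for every $c\ge1$.

*Proof:* By Theorem 1, $\pi^\infty$ is feasible for (1) and costs at most $Q^\infty(x_S)$. This is the left inequality.

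For the right one, fix the run and let $(x_k^\star,u_k^\star)$ be the optimal closed loop. Its states are bounded at each time, so the expectations below are finite. By (12) and (4b),

$$
\mathbb E\,\Phi(x_k^\star)\le\mathbb E\,\ell(x_k^\star,u_k^\star)+\mathbb E\,\Phi(x_{k+1}^\star)+L^\infty\delta.
$$

Sum over $k=0,\dots,T^\star-1$. The final state lies in $\mathcal O$, where $\Phi\le Q^\infty=0$. Hence

$$
Q^\infty(x_S)=\Phi(x_S)\le Q^\star(x_S)+T^\star L^\infty\delta.\qquad∎
$$

*Remark 3:* The step $t$ in (14) may depend on $x$ and $y$, and it disappears in the limit. This is why (15) does not depend on how close $\mathcal R$ comes to the boundary of the safe set. The qualifier "almost every" is implicit in [1], whose proof also relies on the random samples.

## VI. Conclusion

Under the interiority, bounded-time and Lipschitz hypotheses of [1], the learned value function almost surely satisfies the discretized Bellman equation near the states its own policy reaches. Its tangents at those states extend one half of that equation to the whole state space. Summing this inequality proves the near-optimality theorem of [1] with the smaller gap $T^\star L^\infty\delta$. We have not addressed limiting loops that touch the boundary of the safe set.

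## Appendix: Proof of Proposition 2

*1) Every late episode draws a sample.* Since $w$ has a density and $x_S\notin\mathcal O$, almost surely every episode ends in $\operatorname{int}\mathcal O$.

Let $a\in\mathcal O$ be a state of the limiting loop at time $T^\infty$, and put $b=\pi^\infty(a)$. Proposition 1 gives $\ell(a,b)\le Q^\infty(a)=0$. By Assumption 5, the compact set $\{Aa+Bb\}\oplus\mathcal W$ lies in $\mathcal O\cap\operatorname{int}\mathcal{SS}^\infty$. By (9), it lies in $\mathcal O\cap\operatorname{int}\mathcal{SS}^{j-1}$ for all large $j$.

For such $j$, write the final state of episode $j$ as $x=ta+(1-t)x'$ with $0<t<1$ and $x'\in\mathcal O$. Put $u'=tb+(1-t)Kx'$. By convexity and Assumption 2,

$$
\ell(x,u')=0,\qquad\{Ax+Bu'\}\oplus\mathcal W\subset\mathcal O\cap\operatorname{int}\mathcal{SS}^{j-1}.
$$

So $u'$ has MPC cost zero, which is optimal, and $H(Ax+Bu')<h$ in every row. The subgradient inequality for (8), with complementary slackness, gives

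$$
0=F_{Q^{j-1}}(x,u')-F_{Q^{j-1}}(x,u^\star)\ge\nu^\top\big(h-H(Ax+Bu')\big)+\gamma^\top(h_u-H_uu').
$$

Hence $\nu=0$, and a sample is drawn at $x$.

*2) The samples meet every ball.* Fix $i$ and a ball $D$ with rational center and radius, and let

$$
\eta=\min_{x\in\mathcal O}\mathbb P\big(\mathcal N(x,I)\in D\big)>0.
$$

Truncation only increases the Gaussian density on the safe set. So if $D\subset\mathcal{SS}^i$, a sample drawn at the final state of a later episode falls in $D$ with conditional probability at least $\eta$.

Consider the event that $D\subset\mathcal{SS}^i$ and that episodes $i+1,\dots,i+N$ all sample at their final states and all miss $D$. Its probability is at most $(1-\eta)^N$. Let $N\to\infty$, and discard the resulting null event for each of the countably many pairs $(i,D)$.

On the remaining runs, part 1 shows that every rational ball in $\mathcal{SS}^i$ receives samples from arbitrarily late episodes. Since $\mathcal{SS}^i$ is convex with nonempty interior, these samples are dense in it. ∎
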